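# EXACTLY OPTIMAL SEARCH WITH A DEADLINE IS PSPACE-COMPLETE WHEN ONE OVERLOOK PROBABILITY BREAKS MONOTONICITY

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes, and the $j$th search of box $i$ overlooks it with a random probability $\alpha_{ij}$, which the searcher observes. Hall proved that the one-stage look ahead rule is optimal for every deadline under a condition consisting of an inequality clause and an equality clause. We examine what happens when either clause is weakened.

Suppose that the $\alpha_{ij}$ are independent, and are identically distributed with at most two values in every box but one. In the remaining box they are constants, all equal except the first. It is then PSPACE-complete to decide whether the rule's first search is exactly optimal for a given deadline. Here $N$ is part of the input, the data are rationals in binary, and the deadline is in unary. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, circuits of polynomial size cannot give an optimal search after every history.

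For dependent boxes with positive conditional detection probabilities that satisfy only the inequality clause, the problem is again PSPACE-hard. In that case the rule attains at least $1/(N-1)$ of the optimal detection probability, and this constant is sharp.

*AMS subject classifications.* Primary 90B40; Secondary 68Q17, 62L05, 90C40.

*Key words and phrases.* Sequential search, random overlook probability, strong monotonicity, one-stage look ahead rule, PSPACE-completeness.

## 1. Introduction and summary

Hall [6], [7] studied the following model. A stationary object is in box $i$ with probability $p_i$, and one box is searched each day. If the object is in box $i$, the $j$th search of that box misses it with probability $\alpha_{ij}$. The array $\{\alpha_{ij}\}$ has a known law and is independent of the object's location. Each entry is revealed when the corresponding search is made. Writing $M$ for the day of discovery, we wish to maximize $P[M\le n]$. A policy which does so for every $n$ is *strongly optimal*.

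Let $g$ be the one-stage look ahead rule, which always searches a box with the greatest chance of immediate success. Chew [2] proved that $g$ is strongly optimal when each box has a constant overlook probability. Kan [9] extended this to independent boxes with i.i.d. overlook probabilities. Hall [7] extended it further to independent boxes satisfying the strong monotonicity condition (S.M.C.), which requires
$$\alpha_{i1}\cdots\alpha_{i,j-1}\,E(1-\alpha_{ij}\mid\alpha_{i1},\dots,\alpha_{i,j-1})$$
to be nonincreasing in $j$. He also covered dependent boxes satisfying a generalized condition (G.S.M.C.), under which a best box remains best while other boxes are searched. He observed that problems without this property appear hard to solve.

We show that they become PSPACE-complete as soon as a single inequality of the S.M.C. may fail. Take Kan's model with at most two values per box, and include one box with a constant overlook probability. Make the first search of that box slightly less effective than its later searches. Theorem 1 states that the resulting deadline problem is PSPACE-complete. There is no unknown parameter to learn, every search takes one day, and the exceptional box is not random. Two values per box are the fewest possible, since with constant overlook probabilities the problem is solvable in polynomial time.

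We then turn to the equality clause of the G.S.M.C., which is vacuous for $N=2$. Assume that conditional detection probabilities are positive. Theorem 2 shows that without this clause the exact worst-case guarantee of $g$ is $1/(N-1)$. Theorem 3 shows that exact optimization is again PSPACE-complete, even if only three boxes are dependent.

The earlier hardness results for search that I know give NP-hardness and use an additional combinatorial ingredient. Unequal search costs with a budget lead to the knapsack problem (see Kadane [8] and Wegener [15]). Wegener [16] uses switching costs, and Trummel and Weisinger [14] constrain the searcher's path. None of these ingredients is present here.

PSPACE-hardness of decision problems under uncertainty goes back to Papadimitriou [10]. The closest published results I know concern restless bandits [11], whose arms move while they are not played, and stochastic packing [3]. We follow the usual plan of encoding a quantified formula in a dynamic program. The difficulty is that our boxes move only when searched, that each random box can only deteriorate, and that the searcher may visit the boxes in any order. Two devices are borrowed. Making existential choices unique by guessing the values of subformulas is folklore. Encoding a graph by products of primes is familiar from periodic scheduling [1].

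The hardness results concern exact optimality. Section 6 shows that this restriction is necessary in Theorem 1, in the sense that a simple policy is within a factor $1-1/n$ of optimal.

## 2. The search model

A *history* lists the unsuccessful searches made so far and the overlook probabilities observed. If box $i$ has been searched $m_i$ times, put
$$F_i=E(1-\alpha_{i,m_i+1}\mid\text{observed values}),\qquad D_i=\alpha_{i1}\cdots\alpha_{im_i}F_i,\qquad I_i=p_iD_i .$$
We call $I_i$ the *index* of box $i$. The rule $g$ searches a box of largest index.

Let $r_{ij}=p_i\alpha_{i1}\cdots\alpha_{i,j-1}(1-\alpha_{ij})$ be the *reward* of the $j$th search of box $i$. Run a policy $\sigma$ as though every search failed. Given the array, its detection probability is the sum of the rewards of its searches. Hence
$$P_\sigma[M\le n]=E\sum_{t=1}^n(\text{reward on day }t)=E\sum_{t=1}^n(\text{index of the box searched on day }t).\tag{2.1}$$
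Let $V_n$ be the supremum of (2.1) over $\sigma$.

The probability of having failed so far is a function of the observed values, so conditioning on failure does not alter the conditional law of the unobserved ones. Thus a search is optimal after a history exactly when it begins a continuation maximizing the conditional expected sum of the remaining indices.

Let a prime denote the value after one further search of box $k$. Then $E(D_i'\mid\text{history})=D_i$ for $i\ne k$. When every $F_i$ is always positive, Hall's condition (1.1) is automatic. His condition (1.2) then consists of the following two clauses, required almost surely for all numbers of searches:
$$D_k'D_i\le D_kD_i'\qquad(i\ne k),\tag{2.2}$$
$$D_l'D_i=D_lD_i'\qquad(i,l\ne k).\tag{2.3}$$

**Definition 1.** Fix a rational $\varepsilon\in(0,1)$. A problem belongs to the class $\mathcal K_\varepsilon$ if all the $\alpha_{ij}$ are independent and the following hold.

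- In one box, numbered $0$, they are constants $\alpha_{01}=\theta'$ and $\alpha_{0j}=\theta$ for $j\ge2$, where $(1-\varepsilon)(1-\theta)\le1-\theta'\le1-\theta$.
- In each other box they are identically distributed, with at most two values.

An instance lists the boxes with their rational data in binary, and gives the deadline $n$ in unary.

The only inequality of the S.M.C. that can fail in $\mathcal K_\varepsilon$ compares the first two searches of box $0$. If $\theta'$ is replaced by $\theta$, then $g$ is strongly optimal.

**Theorem 1.** *For each fixed rational $\varepsilon\in(0,1)$, the following hold for $\mathcal K_\varepsilon$.*

(i) *Deciding whether $V_n$ is at least a given rational number is PSPACE-complete.*

(ii) *Deciding whether the first search of $g$ is optimal for the deadline $n$ is PSPACE-complete, even when there is no tie for that search.*

(iii) *Suppose that every instance has a Boolean circuit, of size bounded by a fixed polynomial in the length of the instance, which maps each possible history to an optimal next box. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

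In (iii) no limit is placed on the time needed to find the circuit. The proof occupies Sections 3 and 4.

## 3. An inspection game

We first put quantified formulas into a convenient form.

**Definition 2.** A *block system* is a graph of maximum degree at most $19$ on $m$ vertices, called *items*, partitioned into $q\ge2$ ordered *blocks*. Each block is a clique of one to four items and is labeled $\vee$ or $\wedge$. Every $\wedge$-block has two items, and the first block has one.

A *prefix* $z=(z_1,\dots,z_t)$ consists of one item from each of the first $t$ blocks. For any set $x$ of $q$ items, let $T(x)=1$ if $x$ is independent in the graph, and $T(x)=0$ otherwise. For a prefix $z$ of length $t<q$, let $T(z)$ be the maximum or the minimum of $T(z,j)$ over $j$ in block $t+1$, according as that block is labeled $\vee$ or $\wedge$. In the $\vee$ case we require that at most one $j$ have $T(z,j)=1$.

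Let $\Phi(y_1,\dots,y_\ell)$ be a Boolean formula with $\ell$ even. Put $\Phi_\ell=\Phi$ and
$$\Phi_{t-1}(y_1,\dots,y_{t-1})=\operatorname{NAND}\big(\Phi_t(y_1,\dots,y_{t-1},0),\ \Phi_t(y_1,\dots,y_{t-1},1)\big).$$
For even $t$, $\Phi_t$ is the value of $\exists y_{t+1}\forall y_{t+2}\cdots\forall y_\ell\,\Phi$.

Computing $\Phi_0$ is PSPACE-complete [13]. The proof of that theorem also gives the following. For every language in PSPACE and every input length, membership is expressed by $\Phi_k(y_1,\dots,y_k)$ for a formula $\Phi$ of polynomial size. Here $y_1,\dots,y_k$ are the input bits, with a dummy bit added if needed to make $k$ even.

**Lemma 1.** *From $\Phi$ one can construct in polynomial time a block system with the following property. Given an even $k$ with $0\le k\le\ell$ and bits $y_1,\dots,y_k$, one can compute in polynomial time a prefix $z$, of length between $1$ and $q-1$, such that $T(z)=\Phi_k(y_1,\dots,y_k)$. For $k=0$ this prefix has length one.*

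**Proof.** Begin with a one-item $\vee$-block. For $t=1,\dots,\ell$, append a $\vee$-block whose items are the four pairs $\beta_t=(\beta_t(0),\beta_t(1))\in\{0,1\}^2$, followed by a $\wedge$-block whose items are the two values of $y_t$. Consider the conditions
$$C_1:\ \operatorname{NAND}(\beta_1)=1,\qquad C_t:\ \operatorname{NAND}(\beta_t)=\beta_{t-1}(y_{t-1})\quad(2\le t\le\ell),\qquad C_{\ell+1}:\ \Phi(y)=\beta_\ell(y_\ell).$$
Compute their conjunction by a circuit of two-input gates whose last gate is an AND. By inserting copying gates, arrange that each input bit and each gate feeds at most two wires.

For each gate append a $\vee$-block whose items are the four assignments to its incoming wires. For the last gate keep only $(1,1)$. Make every block a clique. For each wire, join an item of the block where it starts to an item of the block where it ends whenever they give the wire different values. A block meets at most four wires, so every degree is at most $3+4\cdot4=19$.

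A prefix ending with $y_\ell$ has exactly one independent completion if $C_1,\dots,C_{\ell+1}$ hold, and none otherwise. In particular, the uniqueness requirement holds at the gate blocks.

We claim that a prefix ending with $y_t$ has $T=1$ exactly when $C_1,\dots,C_t$ hold and $\beta_t(y_t)=\Phi_t(y_1,\dots,y_t)$. This has just been shown for $t=\ell$. If it holds for $t$, then a prefix ending with $\beta_t$ has $T=1$ exactly when $C_1,\dots,C_t$ hold and
$$\beta_t=\big(\Phi_t(y_1,\dots,y_{t-1},0),\ \Phi_t(y_1,\dots,y_{t-1},1)\big).$$
This gives uniqueness at the block of $\beta_t$. The NAND of this pair is $\Phi_{t-1}$, so the claim follows for $t-1$ if $t\ge2$. For $t=1$ we find that the prefix of length one has value $\Phi_0$.

For even $k\ge2$, take $\beta_t=(0,0)$ for odd $t$ and $\beta_t=(1,1)$ for even $t$. Then $C_1,\dots,C_k$ hold and $\beta_k(y_k)=1$. The prefix ending with $y_k$ is as required. □

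Fix a block system and rational numbers $v\in(0,\frac12]$ and $H\ge1$. Put
$$K=\frac{8^mH}{v},\qquad \eta=\frac1{100\cdot5^mK},\qquad U_t=(\eta/2)^{q-t}v\quad(0\le t\le q).\tag{3.1}$$
Let $\rho_s=3$ if $s<q$ and block $s+1$ is labeled $\wedge$, and let $\rho_s=1$ otherwise. An item $i$ in block $s$ has *fee*
$$c_i=\rho_sU_{s-1}\le\tfrac32\eta v\le\min(\eta,v).\tag{3.2}$$

In the *inspection game*, each item is independently *marked* with probability $\eta$. Let $X$ be the set of marked items. A player may pay $c_i$ to learn whether $i\in X$. He may inspect the items in any order, and may quit at any time. If he inspects them all, he receives a prize $W(X)$. We assume only that
$$0\le W\le1,\qquad W(x)=0\ \text{ if }|x|<q,\qquad |W(x)-vT(x)|\le H\eta\ \text{ if }|x|=q.\tag{3.3}$$

At a state of the game, let $J$ be the greatest expected future payoff, and let $Q_i$ be the greatest such payoff when $i$ is inspected next. Let $\overline W$ be the conditional expectation of $W(X)$. Then $0\le J\le\overline W$ and $Q_i\le\overline W-c_i$.

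Let $z$ be a prefix of length $t\le q-2$, and let $j$ be in block $t+1$. In the *test state* $(z,j)$, the inspected items are all those of the first $t+1$ blocks except $j$, and the marked ones among them are the items of $z$. The initial state is a test state with $t=0$.

**Lemma 2.** *At the test state $(z,j)$ we have $Q_j\ge0.99\,U_t$ if $T(z,j)=1$, and $Q_j\le-0.99\,U_t$ if $T(z,j)=0$. Every other uninspected item $i$ satisfies $Q_i\le\overline W-c_i\le-U_t$.*

**Proof.** For a prefix $z$ of length $s\ge1$, put $\nu(z)=\sum_jT(z,j)$ if $s<q$, and $\nu(z)=T(z)$ if $s=q$. Definition 2 and the choice of $\rho_s$ give
$$2\nu(z)-\rho_s=1\ \text{ if }T(z)=1,\qquad 2\nu(z)-\rho_s\le-1\ \text{ if }T(z)=0.\tag{3.4}$$

At any state, the probability of at least $a$ further marks is at most $2^m\eta^a$. Also $\eta^{q-t}\le2^mU_t/v$. If $t\le q$ marks have been found, it follows that $\overline W\le KU_t$. An item $i$ beyond block $t+1$ then satisfies
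$$\overline W-c_i\le KU_t-U_{t+1}=(K-2/\eta)U_t\le-U_t.\tag{3.5}$$
This proves the last assertion.

If $t+1\le q$ marks have been found and two of them lie in one block, then $X$ is not independent. In that case (3.3) gives
$$\overline W\le H\eta\cdot2^m\eta^{q-t-1}+2^m\eta^{q-t}\le KU_t.\tag{3.6}$$

Call a state *regular* if the marks found form a prefix $z$, of length $t$ say, and no item beyond block $t+1$ has been inspected. If $t<q$, let $R$ be the number of uninspected $j$ in block $t+1$ with $T(z,j)=1$. If $t=q$, let $R=T(z)$. Thus $R\le4$. We show by induction on the number $u$ of uninspected items that
$$|J/U_t-R|\le e_u:=5^uK\eta.\tag{3.7}$$

If $t=q$, a further mark has probability at most $m\eta$, and all the fees together are at most $m\eta$. Hence $|J-vT(z)|\le(H+2m)\eta\le K\eta v$, which gives (3.7). If $t<q$ and $u=0$, then $J=R=0$.

Otherwise $J=\max(0,\max_iQ_i)$, and there are three kinds of uninspected item.

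*An item $i$ beyond block $t+1$.* Here $Q_i<0$ by (3.5).

*An item $i$ in one of the first $t$ blocks.* Its fee is at most $\frac32\eta U_t$. If it is marked, (3.6) applies. If it is not, the new state is regular with the same $R$. Therefore
$$|Q_i/U_t-R|\le\tfrac32\eta+K\eta+4\eta+e_{u-1}\le e_u.$$

*An item $j$ in block $t+1$.* If it is marked, the new state is regular with prefix $(z,j)$, and $R$ becomes $\nu(z,j)$. If it is not, the state stays regular and $R$ becomes $R-T(z,j)$. Since $\eta U_{t+1}=2U_t$,
$$\Big|\,Q_j/U_t-\big[2\nu(z,j)-\rho_{t+1}+R-T(z,j)\big]\Big|\le3e_{u-1}+4\eta\le e_u.\tag{3.8}$$
By (3.4), the bracket equals $R$ if $T(z,j)=1$, and is at most $R-1$ otherwise.

Together these estimates give $J/U_t\le R+e_u$. The bound $J/U_t\ge R-e_u$ follows by quitting if $R=0$, and from (3.8) if $R\ge1$. This proves (3.7).

A test state is regular with $R=T(z,j)$, and $e_u\le0.01$. The assertions about $Q_j$ now follow from (3.8). □

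## 4. Construction of the boxes

We realize the inspection game as a search problem. Multiplying all the $p_i$ by a constant does not change the optimal policies, so we use positive weights and normalize them at the end. All indices will lie in $[0,1]$. The *loss* of a search is one minus its index. By (2.1), the searcher minimizes his expected total loss.

In an i.i.d. box with $E\alpha_{i1}<1$, the weight can be chosen to give any desired initial index. Each search multiplies the index by the overlook probability observed.

*Labels.* Put $P=2^{38}m^2$ and $L=P^{38}$. By Finsler's inequality [12, Chapter III], the interval $(P,2P]$ contains more than $P/(3\log 2P)$ primes, and this number exceeds $19m$. Give each edge of the block system its own prime from this interval. Let $a_i$ be the product of the primes on the edges at $i$, together with enough further primes from the interval, used nowhere else, to make $19$ factors. Then $P<a_i\le L$. Since $(2P)^{37}\le L$, distinct items $i,l$ satisfy
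$$\operatorname{lcm}(a_i,a_l)\le L\quad\Longleftrightarrow\quad i\text{ and }l\text{ are adjacent}.\tag{4.1}$$

*Constants.* Put
$$n=m+L,\quad \kappa=\frac{\varepsilon}{10L^2},\quad\gamma=1-\kappa,\quad\pi=\frac1{4L^2},\quad\Delta=\frac\kappa{4m},\quad v=\frac{\Delta\pi^L}{L},\quad H=2mL^2.$$
Define $\eta$, $U_t$ and $c_i$ by (3.1) and (3.2). Note that $\gamma^L\ge0.9$.

Let $G$ have the geometric law $P[G=u]=(1-\pi)\pi^{u-1}$, $u\ge1$. For integers $1\le e\le L$, let $s_e$ be the number of pairs $(i,j)$ with $j\ge1$ and $ja_i<e$. Then $s_e\le mL/P\le L-2$. Define
$$w_i=\sum_{1\le e\le L,\ a_i\mid e}\gamma^e\,P[G+s_e<L],\qquad d_i=\Delta/w_i.\tag{4.2}$$
We have $\frac12\le w_i\le L$. Hence $\Delta/L\le d_i\le2\Delta$ and $(1+d_i)\gamma<1$.

*Ordinary boxes.* These are independent i.i.d. boxes of three kinds.

- For each item $i$ there is a box with initial index $1-c_i$. Its overlook probability is $(1+d_i)\gamma^{a_i}$ with probability $\eta$, and $\gamma^{a_i}$ otherwise. We call $i$ marked if $\alpha_{i1}$ takes the larger value.
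- One box has initial index $\gamma$. Its overlook probability is $1$ with probability $\pi$, and $0$ otherwise. Thus its first $G$ searches have index $\gamma$ and the rest have index $0$, with $G$ distributed as above.
- There are $L$ boxes with initial index $\gamma^L$ and overlook probability $0$.

The first search of an item box is a *probe*. Every other search of an ordinary box is *late*. A probe has loss $c_i<\kappa/2$, while a late search has loss at least $\kappa$.

Let $C=\sum_ic_i$, and let $B$ be the sum of the $L$ smallest losses of late searches. This is a function of the array. Put $b(x)=E(B\mid X=x)$.

We compare $B$ with a simpler quantity. For a set $x$ of items, form the list consisting of $G$ copies of $\gamma$, $L$ copies of $\gamma^L$, and the numbers
$$(1+d_i1_{\{i\in x\}})\,\gamma^{ja_i},\qquad 1\le i\le m,\quad j\ge1.$$
Let $B_0(x)$ be $L$ minus the sum of the $L$ largest entries, and let $b_0(x)=EB_0(x)$. Finally, put
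$$\delta=b_0(\varnothing)-q\Delta+v,\qquad W(x)=(\delta-b(x))^+.\tag{4.3}$$

**Lemma 3.** *The function $W$ satisfies* (3.3). *Moreover $\kappa/2\le\delta\le\varepsilon/10$, and $C+B\le\delta+\kappa$ for every outcome of the array.*

**Proof.** The sum of the $L$ largest entries of a list is the integral over $\lambda>0$ of the minimum of $L$ and the number of entries exceeding $\lambda$. Let $S(\lambda)$ be that number for $x=\varnothing$. Let $\chi_i$ be the indicator of the union of the intervals $[\gamma^e,(1+d_i)\gamma^e)$ over the positive multiples $e$ of $a_i$. Then
$$b_0(\varnothing)-b_0(x)=E\int_0^\infty\min\Big\{(L-S(\lambda))^+,\ \sum_{i\in x}\chi_i(\lambda)\Big\}\,d\lambda.\tag{4.4}$$

An interval with exponent $e$ lies in $[\gamma^e,\gamma^{e-1})$. On it, $S=G+s_e$ if $e\le L$, and $S\ge L$ if $e>L$. The integrand in (4.4) is at most
$$\sum_{i\in x}\chi_i(\lambda)\,1_{\{S(\lambda)<L\}},\tag{4.5}$$
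whose expected integral is $\sum_{i\in x}d_iw_i=\Delta|x|$.

If $x$ is independent, (4.1) shows that at most one term of (4.5) is nonzero, so the integrand equals (4.5).

Suppose instead that $x$ contains adjacent items $i,l$, and let $e=\operatorname{lcm}(a_i,a_l)\le L$. On the event $G=L-1-s_e$, the integrand falls short of (4.5) by at least one throughout $[\gamma^e,(1+\Delta/L)\gamma^e)$. The expected shortfall is at least $(1-\pi)\pi^{L-2}\gamma^L\Delta/L\ge v$. Thus
$$\delta-b_0(x)\ \begin{cases}=(|x|-q)\Delta+v&\text{if $x$ is independent},\\ \le(|x|-q)\Delta&\text{otherwise}.\end{cases}\tag{4.6}$$

Only the first $L$ late searches of each box are needed to compute $B$. Given $X$, the probability that some $\alpha_{ij}$ of an item box with $2\le j\le L$ takes its larger value is at most $mL\eta$. Outside this event, the relevant indices differ from the entries of the list only by the factors $1-c_i$, and so $|B-B_0(X)|\le L\eta$. Both quantities always lie in $[0,L]$. Hence
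$$|b(x)-b_0(x)|\le L\eta+mL^2\eta\le H\eta.$$
Since $H\eta\le v\le\Delta/2$, this and (4.6) give the last two requirements of (3.3).

Let $B^*$ be the value of $B_0(\varnothing)$ when $G=1$. Then $\kappa\le B^*\le L(1-\gamma^L)\le L^2\kappa$, and
$$B^*\ge b_0(\varnothing)\ge(1-\pi)B^*\ge B^*-\kappa/4.$$
As $v\le q\Delta\le\kappa/4$, we obtain $B^*-\kappa/2\le\delta\le B^*$. This gives the bounds on $\delta$, and hence $W\le1$.

Each entry of the list defining $B^*$ corresponds to its own late search, whose index is at least that entry minus $v$. Therefore
$$C+B\le B^*+(m+L)v\le B^*+\kappa/2\le\delta+\kappa.\qquad\square$$

It remains to give the searcher a way of quitting. Put $\zeta=U_0/2$.

**Definition 3.** An *exit* is a group of further boxes, independent of the ordinary boxes, with the following properties.

(a) Its indices never exceed $1$.

(b) The first search made in the group has loss at least $\delta$.

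(c) For each $t\le n$, the first $t$ searches in the group can be made with expected total loss at most $\delta+\zeta$.

A history consisting only of probes determines a state of the inspection game. Let $\Lambda$ be the least expected loss over the remaining days after such a history.

**Lemma 4.** *Adjoin any exit to the ordinary boxes. After every history of probes,*
$$\delta-J\le\Lambda\le\delta-J+\zeta.\tag{4.7}$$
*At the test state $(z,j)$, probing $j$ is the unique optimal search if $T(z,j)=1$, and is not optimal if $T(z,j)=0$.*

**Proof.** We use induction on the number $u$ of unprobed items. Let $C'$ be the sum of their fees. There remain $u+L$ days, and the next search is of one of three kinds.

*A search in the exit.* All losses are nonnegative, so the remaining loss is at least $\delta\ge\delta-J$. By (c), an expected loss of at most $\delta+\zeta$ is attainable.

*A probe of $i$.* By induction, the least expected remaining loss lies between $\delta-Q_i$ and $\delta-Q_i+\zeta$.

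*A late search.* If the policy later enters the exit, its remaining loss is at least $\kappa+\delta\ge C'+B$, by Lemma 3. If it never does, it makes $u+L$ new ordinary searches. Their total loss is again at least $C'+B$, because every probe loses less than every late search. The expected remaining loss is therefore at least
$$C'+E(b(X)\mid\text{history})\ \ge\ \delta-(\overline W-C').\tag{4.8}$$
This is at least $\delta-J$, since the player of the game may inspect every remaining item.

These three cases prove the lower bound in (4.7). They also prove the upper bound when $u>0$, and when $u=0$ and $W(X)=0$.

Suppose $u=0$ and $W(X)>0$. Within each ordinary box the losses are nondecreasing, and each is known before its search is made. Repeatedly searching the ordinary box of largest index therefore incurs total loss exactly $B$. Thus $\Lambda\le b(X)=\delta-J$, and (4.7) is proved.

Now consider the test state $(z,j)$, with $z$ of length $t$. Since $t\le q-2$, some item other than $j$ is unprobed. Lemma 2 and (4.8) show that every next search other than the probe of $j$ leads to expected loss at least $\delta$.

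If $T(z,j)=1$, probing $j$ permits expected loss at most $\delta-0.99U_t+\zeta<\delta$. If $T(z,j)=0$, it leads to expected loss at least $\delta+0.99U_t$, which exceeds the attainable bound $\delta+\zeta$. □

**Proof of Theorem 1.** The dynamic programming tree has depth $n$ and polynomial branching. Weight the value at each history by the probability of its observations. These weighted values are integer multiples of a common unit fraction with polynomially many digits. Depth-first evaluation therefore solves (i) and (ii) exactly in polynomial space.

For hardness, apply the construction to the block system of Lemma 1. As the exit, take a single box $0$ with
$$\theta=1-\frac{\zeta}{n^2},\qquad\theta'=\frac1{1+(1-\delta)(1-\theta)},\qquad\text{weight }\ 1-\delta+\frac1{1-\theta}.$$
Its successive indices are $1-\delta,\ 1,\ \theta,\ \theta^2,\dots$. Its first $n$ searches lose at most $\delta+n^2(1-\theta)=\delta+\zeta$, so it is an exit. Also
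$$1\ge\frac{1-\theta'}{1-\theta}\ge\frac{1-\delta}{1+\zeta}\ge1-\varepsilon.$$
After the weights are divided by their sum $Z$, the problem lies in $\mathcal K_\varepsilon$.

The construction takes polynomial time. Indeed, $L$ is polynomial in $m$, and all powers used have polynomially bounded exponents. The expectations defining $w_i$ and $b_0(\varnothing)$ involve only the cases $G=1,\dots,L-1$ and $G\ge L$.

The initial state is a test state whose value of $T$ is $\Phi_0$. By Lemmas 2 and 4, $\Lambda\le\delta-0.49U_0$ if $\Phi_0=1$. If $\Phi_0=0$, then $J=0$ and $\Lambda\ge\delta$. Hence
$$V_n\ge\frac{n-\delta+U_0/4}{Z}\quad\Longleftrightarrow\quad\Phi_0=1,$$
which proves (i).

The item in the first block has fee at most $3U_0$. This is less than $U_1$, $\kappa$ and $\delta$, so its box is the unique first choice of $g$. By Lemma 4 that choice is optimal exactly when $\Phi_0=1$. This proves (ii).

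For (iii), fix a language in PSPACE and an input length, and choose $\Phi$ so that $\Phi_k$ expresses membership. The resulting search instance depends only on the language and the length. Given $y_1,\dots,y_k$, compute the prefix of Lemma 1 and write it as $(z,j)$. Present a history realizing the test state $(z,j)$ to the assumed circuit. By Lemma 4, it returns box $j$ exactly when $\Phi_k(y_1,\dots,y_k)=1$. The language therefore has circuits of polynomial size. □

## 5. Dependent boxes without the equality clause

We now keep all of (2.2) and drop (2.3).

**Theorem 2.** *Let $N\ge2$. Suppose that every $F_i$ is always positive and that* (2.2) *holds. Then for every prior, every $n$ and every way of breaking ties,*
$$P_g[M\le n]\ge\frac{V_n}{N-1}.$$
*For each $N$ the constant is best possible, even if every box also satisfies the S.M.C.*

The proof of the inequality adds a supermartingale estimate to the interchange argument of Kan [9] and Hall [7]. Sharpness is shown by the example that follows it.

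**Proof of the inequality.** Put $\Psi=\sum_iI_i-\min_iI_i$, so that
$$\max_iI_i\le\Psi\le(N-1)\max_iI_i.$$
We first show that
$$E(\Psi'\mid\text{history})\le\Psi\tag{5.1}$$
whenever box $k$ is searched while some other box has positive index.

If $I_k=0$, then $I_k'=0$ because $F_k>0$, and (5.1) is an equality. Otherwise let $Y=I_k'/I_k$. By (2.2), $I_i'\ge YI_i$ for every $i$. Taking conditional expectations for another box of positive index gives $E(Y\mid\text{history})\le1$. Also
$$\Psi'\le\sum_{i\ne k}I_i'+Y\big(I_k-\min_iI_i\big).$$
Taking conditional expectations proves (5.1).

Let $\sigma^0$ be any policy. We construct policies $\sigma^t$ that agree with $g$ on the first $t$ days. Given $\sigma^t$ with $t<n$, let $i^*$ be the choice of $g$ on day $t+1$. Let $\tau$ be the first day in $\{t+1,\dots,n\}$ on which $\sigma^t$ searches $i^*$, with $\tau=n$ if there is none. The policy $\sigma^{t+1}$ searches $i^*$ on day $t+1$ and then imitates $\sigma^t$, omitting the search of day $\tau$. This is possible because the omitted search either has already been made or is the last one.

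Let $R_t$ be the expected reward of $\sigma^t$ on days $t+1,\dots,n$. Then $R_t-R_{t+1}$ is the expected reward of the omitted search.

Condition on the first $t$ days. If $I_{i^*}=0$, all indices vanish, and positivity of the $F_i$ implies that all future rewards vanish. Otherwise box $i^*$ keeps a positive index until day $\tau$, and is not searched by $\sigma^t$ before then. So (5.1) applies on days $t+1,\dots,\tau-1$.

Whether a day is $\tau$ is determined before the search on that day. The expected reward of the omitted search thus equals its expected index, which is at most the expected value of $\Psi$ at the start of day $\tau$. By optional stopping, this is at most the value of $\Psi$ at the start of day $t+1$, and hence at most $(N-1)I_{i^*}$. Therefore
$$R_t-R_{t+1}\le(N-1)\,E(\text{index of the box searched by $g$ on day }t+1).$$
Sum over $t$, and use $R_n=0$ and (2.1). □

**Example.** Let $h,\xi\in(0,1)$, and let $\Theta$ be uniform on $\{1,\dots,N-1\}$. Given $\Theta$, the overlook probabilities are independent and have the following laws.

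- For $i<N$, $\alpha_{ij}\in\{0,1\}$. It equals $0$ with probability $h$ if $i=\Theta$, and with probability $\xi h$ otherwise.
- In box $N$, $\alpha_{N1}=\frac12\pm\Theta/(2N)$, with each sign equally likely, and $\alpha_{Nj}=1-\xi/2$ for $j\ge2$.

The first search of box $N$ reveals $\Theta$. Until that search, $F_N=\frac12$. For $i<N$,
$$F_i=h\big(\xi+(1-\xi)P[\Theta=i\mid\text{history}]\big)\in[\xi h,h].$$

We verify (2.2). Suppose a box $k<N$ is searched. An observed $0$ makes $D_k'=0$. An observed $1$ does not raise the posterior probability of $\Theta=k$ and does not lower that of any other value, so $D_k'\le D_k$ and $D_i'\ge D_i$ for $i\ne k$. The first search of box $N$ gives $D_N'\le\xi D_N$ and $D_i'\ge\xi D_i$ for $i<N$. Later searches of box $N$ lower $D_N$ and change nothing else. Thus (2.2) holds. In every case $D_k'\le D_k$, so each box also satisfies the S.M.C.

Take $p_N=h^2$ and $p_i=p=(1-h^2)/(N-1)$ for $i<N$. Searching box $N$ once and then box $\Theta$ gives
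$$V_n\ge p\big(1-(1-h)^{n-1}\big).$$

For small $h$ we have $h^2/2<p\xi h$, so $g$ does not search box $N$ before it has observed a $0$. Until then, during the first $n$ days, each value of $\Theta$ has posterior probability at most $(1-h)^{-n}/(N-1)$. A $0$ appears within $n$ days with probability at most $nh$, and no index exceeds $ph$. Hence
$$P_g[M\le n]\le nph\Big(\xi+\frac{(1-h)^{-n}}{N-1}+nh\Big).$$
As $h\to0$, the upper limit of $P_g[M\le n]/V_n$ is at most $\frac n{n-1}\big(\xi+\frac1{N-1}\big)$. Letting $\xi\to0$ and $n\to\infty$ completes the proof of Theorem 2. □

**Theorem 3.** *Conclusions* (i)–(iii) *of Theorem 1 also hold for the problems, encoded in the same way, which have the following properties.*

- *There is a variable $\Theta$ with two equally likely values, given which the $\alpha_{ij}$ are independent and each takes at most two values.*
- *Their conditional laws depend on $\Theta$ in only three boxes, and do not depend on $j$ except for the first search of one box.*
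- *Every $F_i$ is always positive, every box satisfies the S.M.C., and* (2.2) *holds.*

**Proof.** Membership in PSPACE is proved as before. Use the ordinary boxes of Section 4 with $\varepsilon=\frac12$. Replace box $0$ by the three-box case of the example, with $\xi=\frac12$, $h=\zeta/n^2$, and weights $1/h$, $1/h$ and $2(1-\delta)$.

The indices of these three boxes never exceed $1$. Initially they are $\frac34$, $\frac34$ and $1-\delta$, so the first search among them loses at least $\delta$. Searching the third box loses $\delta$ and reveals $\Theta$. Searches of box $\Theta$ then lose nothing until a $0$ is observed, so their expected total loss is at most $n^2h=\zeta$. The three boxes therefore form an exit.

No search raises the index of the box searched. It follows that (2.2) remains true when the independent ordinary boxes are adjoined. Lemma 4 and the rest of the proof of Theorem 1 now apply unchanged. □

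## 6. Illustrations and limits of the results

(a) *Constant overlook probabilities.* Suppose that every $\alpha_{ij}$ is a constant, with no monotonicity assumed. The value of a policy depends only on how it divides the $n$ searches among the boxes. The usual allocation recursion finds the best division in $O(Nn^2)$ arithmetic operations. Thus "two values" in Theorem 1 cannot be replaced by "one value" unless $\mathrm P=\mathrm{PSPACE}$.

(b) *One extra day.* In $\mathcal K_\varepsilon$, let $g^0$ search box $0$ once and then follow $g$. After its first day the S.M.C. holds, so by Hall's theorem its continuation is optimal. One available continuation imitates an optimal $n$-day policy, skipping that policy's first search of box $0$ if there is one. Hence $P_{g^0}[M\le n+1]\ge V_n$. The indices chosen on days $2,\dots,n+1$ are nonincreasing, so
$$P_{g^0}[M\le n]\ge(1-1/n)V_n.$$
The exceptional search can therefore cost at most one day. Theorem 1 shows that it is PSPACE-hard to decide whether to spend that day at once.

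(c) *Size of the instances.* The reductions use a growing number of boxes and probabilities with polynomially many digits. The differences in value that they produce are exponentially small. They do not settle the complexity for a fixed number of boxes with large supports, or the existence of a fully polynomial approximation scheme for $\mathcal K_\varepsilon$.

## REFERENCES

[1] BAR-NOY, A., BHATIA, R., NAOR, J. and SCHIEBER, B. (2002). Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.* **27** 518–544.

[2] CHEW, M. C. (1967). A sequential search procedure. *Ann. Math. Statist.* **38** 494–502.

[3] DEAN, B. C., GOEMANS, M. X. and VONDRÁK, J. (2005). Adaptivity and approximation for stochastic packing problems. *Proc. 16th ACM–SIAM Symp. Discrete Algorithms* 395–404.

[6] HALL, G. J., JR. (1976). Sequential search with random overlook probabilities. *Ann. Statist.* **4** 807–816.

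[7] HALL, G. J., JR. (1977). Strongly optimal policies in sequential search with random overlook probabilities. *Ann. Statist.* **5** 124–135.

[8] KADANE, J. B. (1968). Discrete search and the Neyman–Pearson lemma. *J. Math. Anal. Appl.* **22** 156–171.

[9] KAN, Y. C. (1972). Optimal search models. Ph.D. dissertation, Univ. of California, Berkeley. (As described in [7].)

[10] PAPADIMITRIOU, C. H. (1985). Games against nature. *J. Comput. System Sci.* **31** 288–301.

[11] PAPADIMITRIOU, C. H. and TSITSIKLIS, J. N. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* **24** 293–305.

[12] SIERPIŃSKI, W. (1988). *Elementary Theory of Numbers*, 2nd ed. North-Holland, Amsterdam.

[13] STOCKMEYER, L. J. and MEYER, A. R. (1973). Word problems requiring exponential time. *Proc. 5th ACM Symp. Theory of Computing* 1–9.

[14] TRUMMEL, K. E. and WEISINGER, J. R. (1986). The complexity of the optimal searcher path problem. *Operations Res.* **34** 324–327.

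[15] WEGENER, I. (1982). The discrete search problem and the construction of optimal allocations. *Naval Res. Logist. Quart.* **29** 203–212.

[16] WEGENER, I. (1985). Optimal search with positive switch cost is NP-hard. *Inform. Process. Lett.* **21** 49–52.
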